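# Sketched ALS for Tensor Trains: Exponential Lower Bounds and Global Convergence Using Split Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating least squares (ALS) is the standard iterative method for low-rank tensor train approximation, and its large subproblems are often sketched. The usual justification is that every sketched subproblem is solved to a small relative error. In this paper, we show that this property does not remove the curse of dimensionality, and we identify a structure that does. There are perfectly conditioned tensors of order $d$ and rank 2 which exact ALS recovers in one sweep. On these tensors, ALS with independent Gaussian sketches, row sampling, or TensorSketch in finite precision needs $2^{\Omega(d)}$ sketched rows, whatever the proximal parameter. The obstruction disappears for a Kronecker product of a left and a right sketch. We construct such a sketch for which a sweep takes input-sparsity time. For every tensor and every starting point, one sweep with modest rank oversampling is quasi-optimal, with a factor independent of $d$. Without oversampling, the iterates converge from every starting point to the best approximation, provided that the noise is below an inverse polynomial level.

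## 1. Introduction

The tensor train (TT) format [2] stores a tensor of order $d$ in $d$ small cores. A best approximation in this format is usually sought by TT-ALS [3], which fits one core at a time. Its local convergence is well understood [4]. However, each subproblem has exponentially many rows.

Sketching is the natural remedy. Malik and Becker [5], Malik [6] and Bharadwaj et al. [7] sampled rows of the subproblems of tensor ring and TT decompositions. Chen, Jiang, Yu and Qi [1] applied TensorSketch [8, 9] and added a proximal term. The guarantees in these works concern a single subproblem, whose sketched solution is shown to be within a factor $1+\epsilon$ of optimal. Chen et al. observed that their sufficient sketch size is far from what their experiments need, and asked for better estimates. The underlying question is which sketches, of which size, make the *whole iteration* find a good approximation.

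Guarantees for the final error are known for non-iterative methods. These include the randomized TT-SVD of Huber et al. [10], its streaming and structured variants [11, 12], and the algorithm of Mahankali et al. [13]. The last of these runs in input-sparsity time and matches the best rank-$r$ error within $1+\epsilon$, using rank $O(dr\epsilon^{-1}\log(d/\delta))$. Huber et al. also raised the possibility of error bounds for the first sweep of ALS. We know of no such bound for a sketched TT-ALS from an arbitrary starting point.

### 1.1. Our Contributions

Call the sketch for core $k$ *split* if it is the Kronecker product of a sketch of the modes before $k$ and a sketch of the modes after $k$. This paper makes the following contributions.

- **The usual sketches need exponential work** (Theorems 3.2 and 3.4). This holds on exactly low-rank tensors, for every proximal parameter and every initialization independent of the input. For TensorSketch in finite precision, it holds even at the sketch size prescribed in [1]. In contrast, a split Gaussian sketch with $r^2$ rows recovers every tensor of TT-rank $r$ in one sweep (Theorem 4.1).

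- **One split sweep is quasi-optimal from every start** (Theorem 5.3). With working rank $\ell\ge r+4$ and a right sketch of $m\ge\ell$ rows, the expected squared error is essentially at most
$$\frac{m-1}{\ell-r-3}$$
times the best squared error at rank $r$. Nothing is assumed about the tensor. The growth in $m$ is real: solving the subproblems more accurately makes the worst case worse.

- **Split sketching gives global convergence at the target rank** (Theorem 6.2). If the best error is small compared with the retained singular values, the iterates converge linearly to the best approximation from every start.

Exact ALS has neither of the last two properties. For example, $\tau e_2^{\otimes d}$ is a fixed point of rank-one ALS for $e_1^{\otimes d}+\tau e_2^{\otimes d}$, however small $\tau>0$ is.

Kronecker products of sketches are not new [14], and TT-cross [15] can be read as a split sketch with square sampling factors. Our nested CountSketches come from [13, 16]. For $m=\ell$, our sweep discards the current iterate and is essentially the algorithm of [13]. Our subject is the range $m>\ell$, where the sweep is a true ALS step whose test matrices are biased towards an arbitrary iterate. The main new tool, Theorem 5.1, is an inequality for such biased test matrices.

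### 1.2. Notations

Tensors are written in calligraphic letters, and $[n]=\{1,\dots,n\}$. For $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, the mode-$k$ matricization is $\mathcal A_{(k)}$, and $\mathcal A^{\langle k\rangle}$ is the unfolding of size $n_1\cdots n_k\times n_{k+1}\cdots n_d$. The first index runs fastest. For a third-order tensor, $\mathcal G^{\rm L}=\mathcal G^{\langle2\rangle}$ and $\mathcal G^{\rm R}=\mathcal G^{\langle1\rangle}$.

The norm $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $B^+$ is the pseudoinverse. Projectors are orthogonal. A Gaussian matrix has independent $N(0,1)$ entries. The letters $c_0,c_1,c_2$ and the symbol $O(\cdot)$ refer to absolute constants.

Section 2 collects background material, and Section 3 proves the lower bounds. Section 4 presents the algorithm. Its accuracy is analyzed in Section 5 and its convergence in Section 6. Section 7 concludes.

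## 2. Backgrounds

### 2.1. Sketched Proximal TT-ALS

A tensor has TT-rank at most $r$ if all its unfoldings have rank at most $r$. These tensors form a closed set. We fix a best approximation $\mathcal X_*$ of $\mathcal A$ in this set and write
$$\mathcal E=\mathcal A-\mathcal X_*,\qquad \mathrm{OPT}=\|\mathcal E\|.$$

Given a working rank $\ell\ge r$, let $\ell_k=\min\{\ell,\ n_1\cdots n_k,\ n_{k+1}\cdots n_d\}$. An iterate has the form $\mathcal X(i_1,\dots,i_d)=\mathcal G_1(i_1)\cdots\mathcal G_d(i_d)$, with cores $\mathcal G_k\in\mathbb R^{\ell_{k-1}\times n_k\times\ell_k}$. Its interface matrices are given by $U_0=W_d=1$ and
$$U_k=(I_{n_k}\otimes U_{k-1})\mathcal G_k^{\rm L},\qquad W_{k-1}=(W_k\otimes I_{n_k})(\mathcal G_k^{\rm R})^\top .$$

A *sweep* first orthogonalizes from right to left, so that every $W_k$ has orthonormal columns. Then, for $k=1,\dots,d$, it solves
$$\min_{\mathcal G_k}\ \tfrac12\big\|SH_k\mathcal G_{k(2)}^\top-S\mathcal A_{(k)}^\top\big\|^2+\tfrac\sigma2\big\|\mathcal G_k-\mathcal G_k^{\rm old}\big\|^2,\qquad H_k=W_k\otimes U_{k-1}.\tag{2.1}$$
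For $k<d$, it then makes $U_k$ orthonormal by a thin QR factorization of $\mathcal G_k^{\rm L}$, and passes the triangular factor to the next core. Rank-deficient factorizations are completed by any fixed rule. Exact ALS is the case $S=I$, $\sigma=0$.

### 2.2. Sketching Matrices

A CountSketch has one entry $\pm1$ in each column, with independent uniform positions and signs. A TensorSketch with $m$ rows is defined by independent uniform elements $g_l(i)$ of the group $\mathbb G=\mathbb Z_m\times\mathbb Z_2$. The position and sign of the nonzero entry in column $(i_l)_{l\ne k}$ are the two components of $\sum_{l\ne k}g_l(i_l)$.

Suppose that $\sigma>0$, that $H_k$ has at most $s$ columns, and that $S$ is a TensorSketch independent of the iterate. It is shown in [1, Section 4] that if
$$m\ge 8(2+3^{d-1})\max\{s^2,s/\epsilon\}/\delta,\tag{2.2}$$
then with probability at least $1-\delta$ the solution of (2.1) is within a factor $1+\epsilon$ of the optimal value of the unsketched subproblem.

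The next lemma is the composition property from [16].

**Lemma 2.1.** *Let $\Phi$ be a product of $j$ independent factors $I\otimes C\otimes I$, where each $C$ is a CountSketch with $M\ge2j$ rows. For all fixed matrices $P$ and $Q$,*
$$\mathbb E\|P^\top(\Phi^\top\Phi-I)Q\|^2\le (4j/M)\|P\|^2\|Q\|^2 .$$

*Proof.* It suffices to treat unit vectors $x,y$. One CountSketch preserves $\langle x,y\rangle$ in expectation, with variance at most $2\|x\|^2\|y\|^2/M$ [8, Lemma 6]. The same holds for $I\otimes C\otimes I$, by the Minkowski and Cauchy–Schwarz inequalities over slices.

Apply the factors one at a time. The inner products form a martingale, and after $i$ factors the fourth moment of each norm is at most $(1+2/M)^i$. The total variance is therefore at most $(1+2/M)^j-1\le4j/M$. ∎

**Lemma 2.2.** *Let $[W,W_\perp]$ be an orthogonal matrix with $W\in\mathbb R^{N\times\ell}$, and let $\Gamma\in\mathbb R^{m\times N}$ be Gaussian with $m\ge\ell$. Put $\Omega=((\Gamma W)^+\Gamma)^\top$ and $K=(\Gamma W)^\top\Gamma W$.*

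(a) *We have $\Omega=W+W_\perp Y$, where, given $K$, the rows of $Y$ are independent $N(0,K^{-1})$.*

(b) *The range of $\Omega$ is distributed as the range of a matrix $\Omega'$ whose density with respect to the Gaussian law is proportional to $|\det W^\top\Omega'|^{m-\ell}$. In particular, $\operatorname{rank}B\Omega=\min\{\ell,\operatorname{rank}B\}$ almost surely for each fixed $B$.*

*Proof.* Part (a) holds with $Y^\top=(\Gamma W)^+\Gamma W_\perp$, since $\Gamma W$ and $\Gamma W_\perp$ are independent.

For (b), write $\Omega'=W\Omega_1+W_\perp\Omega_2$. Its range is that of $W+W_\perp\Omega_2\Omega_1^{-1}$. Given $\Omega_1$, the rows of $\Omega_2\Omega_1^{-1}$ are independent $N(0,(\Omega_1\Omega_1^\top)^{-1})$. The determinant factor changes the Wishart law of $\Omega_1\Omega_1^\top$ from $\ell$ to $m$ degrees of freedom, which is the law of $K$. ∎

## 3. Lower bounds for sketched proximal TT-ALS

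Let $n\ge2$, and let $\pi=(\pi_1,\dots,\pi_d)$ be independent uniform permutations of $[n]$. Define
$$\mathcal A_\pi=\sum_{j=1}^n e_{\pi_1(j)}\otimes\cdots\otimes e_{\pi_d(j)} .$$
Every unfolding has exactly $n$ nonzero singular values, all equal to 1. We say that an output $\mathcal X$ *succeeds* if $\|\mathcal X-\mathcal A_\pi\|^2\le0.99\|\mathcal A_\pi\|^2$. Probabilities in this section include $\pi$, so each bound also holds for some fixed $\pi$. The initial state of an algorithm is independent of $\pi$.

**Lemma 3.1.** *An output independent of $\pi$ succeeds with probability at most $100n^{1-d}$.*

*Proof.* Success requires $\mathcal X\ne0$ and $\langle\mathcal X,\mathcal A_\pi\rangle^2\ge n\|\mathcal X\|^2/100$. Each of the $n$ nonzero positions is uniform, so Cauchy–Schwarz gives $\mathbb E_\pi\langle\mathcal X,\mathcal A_\pi\rangle^2\le n^{2-d}\|\mathcal X\|^2$. Apply Markov's inequality. ∎

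**Theorem 3.2 (Gaussian sketches and row sampling).** *Consider an algorithm with $T$ steps. In each step it chooses a mode $k$ and a matrix $H$ with at most $s$ columns, using all earlier observations. It then observes $SH$ and $S(\mathcal A_\pi)_{(k)}^\top$. Suppose that either*

(a) *each $S$ is a multiple of a new Gaussian matrix with $m$ rows, or*

(b) *each $S$ samples and rescales $m$ rows, by any rule based on earlier observations.*

*Then the output succeeds with probability at most $100n^{1-d}+3\sqrt{mTs\,n^{2-d}}$.*

*Proof.* Let $\mu=mTs\,n^{2-d}$, and assume $\mu\le1$.

In case (b), compare with the run in which every sampled fiber is reported as zero. That run is independent of $\pi$, and it meets a nonzero fiber with probability at most $mTn^{2-d}\le\mu$. Lemma 3.1 gives the claim.

In case (a), we may assume that $S$ is Gaussian and that $H$ has orthonormal columns. The columns of $(\mathcal A_\pi)_{(k)}^\top$ are $n$ distinct coordinate vectors, each uniformly distributed. For fixed $H$, the matrix $J=H^\top(\mathcal A_\pi)_{(k)}^\top$ therefore satisfies $\mathbb E_\pi\|J\|^2\le sn^{2-d}$. The $m$ rows of the observation are independent centered normal vectors with covariance
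$$\Sigma=\begin{bmatrix}I&J\\J^\top&I\end{bmatrix}.$$
If $\|J\|^2\le1/2$ and $J$ has singular values $\alpha_i$, then
$$\mathrm{KL}\big(N(0,I)\,\|\,N(0,\Sigma)\big)=\sum_i\Big(\frac{\alpha_i^2}{1-\alpha_i^2}+\frac12\log(1-\alpha_i^2)\Big)\le2\|J\|^2 .$$

Call a step *bad* if $\|J\|^2>1/2$. Let $\mathbb P_0$ be the law of the run when every step is answered with covariance $I$. Let $\mathbb P'_\pi$ be its law when only the bad steps are so answered. Under $\mathbb P_0$ the run is independent of $\pi$. The chain rule and Pinsker's inequality thus give
$$\mathbb E_\pi\mathrm{TV}(\mathbb P_0,\mathbb P_\pi')\le\sqrt\mu .$$
Under $\mathbb P_0$, a bad step occurs with probability at most $2\mu$. The true law agrees with $\mathbb P'_\pi$ on runs without bad steps. Hence the true probability of an unsuccessful run without bad steps is at least $1-100n^{1-d}-2\mu-\sqrt\mu$. ∎

This covers (2.1) with any schedule for $\sigma$, and it covers exact leverage score sampling. For large $d$, a constant success probability needs $\Omega(n^{d-2}/s)$ sketched rows in total. An unsketched subproblem has $n^{d-1}$ rows.

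TensorSketch needs a different argument. The matrix $S(\mathcal A_\pi)_{(k)}^\top$ is determined by the vector $z(g,\pi)\in\mathbb G^n$ with entries
$$z_i(g,\pi)=\sum_{l\ne k}g_l(\tau_l(i)),\qquad\tau_l=\pi_l\pi_k^{-1}.$$
Let $\mathbb Q_\pi$ be the law of $(g,z(g,\pi))$. Let $\mathbb Q_0$ be the law of $(g,z)$ when, given $g$, the vector $z$ is uniform subject to $\sum_iz_i=\sum_{l\ne k}\sum_ig_l(i)$. Put $\beta_n=(n!)^{1/(n-1)}$.

**Lemma 3.3.** *Let $\lambda=(1+2m\beta_n^{2-d})^{n-1}-1$. Every event $F$ satisfies*
$$\mathbb E_\pi\big(\mathbb Q_\pi(F)-\mathbb Q_0(F)\big)^2\le\lambda\,\mathbb Q_0(F).$$

*Proof.* The density of $\mathbb Q_\pi$ with respect to $\mathbb Q_0$ is $\Lambda_\pi=(2m)^{n-1}\mathbf 1[z=z(g,\pi)]$. Given $\pi$ and $\pi'$, form the graph on $[n]$ with edges $\{\tau_l^{-1}(a),\tau_l'^{-1}(a)\}$ for $l\ne k$ and $a\in[n]$. Let $c$ be its number of components.

The map $g\mapsto z(g,\pi)-z(g,\pi')$ is a homomorphism. Its image consists of the vectors that sum to zero on every component, so it vanishes with probability $(2m)^{c-n}$. Consequently
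$$\langle\Lambda_\pi-1,\Lambda_{\pi'}-1\rangle_{L^2(\mathbb Q_0)}=(2m)^{c-1}-1\ge0 .$$
The norm of a symmetric nonnegative matrix is at most its largest row sum. Since $\mathbb Q_\pi(F)-\mathbb Q_0(F)=\langle\Lambda_\pi-1,\mathbf 1_F\rangle$, it remains to show that $\mathbb E_{\pi'}(2m)^{c-1}\le1+\lambda$.

The number $(2m)^c$ counts the colorings $[n]\to\mathbb G$ that are invariant under the $d-1$ independent uniform permutations $\tau_l'^{-1}\tau_l$. A coloring with $j+1$ nonempty classes, of sizes $a_0,\dots,a_j$, is invariant under one such permutation with probability
$$p=\frac{a_0!\cdots a_j!}{n!}\le\frac{(n-j)!}{n!}\le\beta_n^{-j}.$$
Exactly $1/p$ colorings have the same color counts. There are at most $(2m)^{j+1}\binom{n-1}j$ count vectors with $j+1$ colors. Hence
$$\mathbb E_{\pi'}(2m)^{c-1}\le\sum_{j=0}^{n-1}\binom{n-1}j(2m)^j\beta_n^{-j(d-2)}=1+\lambda.\qquad∎$$

**Theorem 3.4 (TensorSketch).** *Consider an algorithm with $T$ steps. In each step it chooses a mode $k$ and draws a new TensorSketch $S$ with $m$ rows. It then records $b\ge1$ bits, computed in any way from $S$, $S(\mathcal A_\pi)_{(k)}^\top$ and the earlier records. Its choices of mode and its output depend only on the records and the initial state. Then the output succeeds with probability at most*
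$$100n^{1-d}+T\sqrt{2^bnm\,\beta_n^{2-d}} .$$

*Proof.* We may assume $2nm\beta_n^{2-d}\le1$, and then $\lambda\le4nm\beta_n^{2-d}$. Compare with the run in which every step receives a sample from $\mathbb Q_0$. That run is independent of $\pi$.

Fix its first $t-1$ records. The next record partitions the samples into at most $2^b$ events $F$. By Lemma 3.3, the total variation distance between the two laws of this record has mean at most
$$\tfrac12\sum_F\sqrt{\lambda\mathbb Q_0(F)}\le\tfrac12\sqrt{2^b\lambda}.$$
Couple the two runs step by step and apply Lemma 3.1. ∎

In TT-ALS the record is the new core, so $b$ is $n\ell^2$ times the word length. Since $\beta_2=2$, rank 2 already forces $mT=2^{\Omega(d)}$ for fixed $\ell$ and word length $o(d)$.

**Corollary 3.5.** *Let $n=\ell=5$, fix $\sigma,\epsilon,\delta>0$, and let $T\le1.03^d$. Perform $T$ updates (2.1) with independent TensorSketches, rounding each entry of each new core to $o(d)$ bits. Take the smallest $m$ allowed by (2.2) with $s=25$ and failure probability $\delta/T$. Then, with probability at least $1-\delta$, all $T$ solutions are $(1+\epsilon)$-optimal before rounding. Yet the probability of success tends to zero as $d\to\infty$.*

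*Proof.* The first claim is a union bound. The second follows from Theorem 3.4, because $m=O(3^dT/(\epsilon\delta))$ and $3\cdot1.03^3<3.3<\beta_5$. ∎

**Remark 3.6.** The guarantee (2.2) requires a sketch independent of the iterate. The implementation in [1] instead keeps its hash functions for a whole sweep, and starts from zero. For subexponential $m$ and fixed $\sigma>0$, this version also stalls, even in exact arithmetic. The reason is the overwhelming orthogonality discussed in [17].

Let $\mathcal A=u^{\otimes d}$ with $u=(1,1)^\top/\sqrt2$. In the Fourier domain,
$$\|S\mathcal A_{(k)}^\top\|^2=\frac1m\sum_{j=1}^m\prod_{l\ne k}(1\pm\cos\theta_{lj}).$$
For each $j$, the signs and angles are independent, the signs are uniform, and $\mathbb E\cos^2\theta_{lj}\ge1/2$. Since $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$, we get $\mathbb E\|S\mathcal A_{(k)}^\top\|\le\sqrt m\,(15/16)^{d-1}$. An update increases $\|\mathcal X\|$ by at most $\|S\mathcal A_{(k)}^\top\|/(2\sqrt\sigma)$. After $T$ updates, $\mathbb E\|\mathcal X\|\le T\sqrt{m/\sigma}\,(15/16)^{d-1}$, whereas $\|\mathcal A\|=1$.

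The proof of Theorem 3.4 follows the known principle that few bits per sample are little stronger than statistical queries [18].

## 4. Fast computation of split sketches for TT-ALS

A split sketch has the form $S=R\otimes L$, where $L$ acts on the modes before $k$ and $R$ acts on the modes after $k$. We take $L=1$ for $k=1$ and $R=1$ for $k=d$. From now on $\sigma=0$. Since $(SH_k)^+=(RW_k)^+\otimes(LU_{k-1})^+$, the minimum-norm solution of (2.1) is
$$\mathcal G_k^{\rm L}=\big(I_{n_k}\otimes(LU_{k-1})^+L\big)\,\mathcal A^{\langle k\rangle}\,\big((RW_k)^+R\big)^\top .\tag{4.1}$$

**Theorem 4.1 (Exact recovery).** *Let $\mathcal A$ have TT-rank at most $\ell$. Suppose that each update uses new Gaussian factors $L$ and $R$ with at least $\ell$ rows. Then one sweep from any starting point returns $\mathcal A$ almost surely.*

*Proof.* Suppose that $\operatorname{range}\mathcal A^{\langle k-1\rangle}\subseteq\operatorname{range}U_{k-1}$, which is true for $k=1$. The matrix $LU_{k-1}$ has full column rank almost surely. So (4.1) gives
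$$(I\otimes U_{k-1})\mathcal G_k^{\rm L}=\mathcal A^{\langle k\rangle}\Omega,\qquad\Omega=((RW_k)^+R)^\top .$$
For $k<d$, Lemma 2.2(b) shows that this matrix has the same range as $\mathcal A^{\langle k\rangle}$, and the induction continues. For $k=d$ we have $\Omega=1$, so the iterate equals $\mathcal A$. ∎

With $\Omega=W_k$, the same proof gives the familiar fact that exact ALS recovers $\mathcal A$ in one sweep from almost every start.

The proof also explains Section 3. Far from the solution, the exact update is exponentially small but has the correct column space. An unstructured sketch buries it in noise. The noise of a split sketch stays inside that column space.

To make the method fast, take independent CountSketches $C_k$ and $C_k'$ with $M$ rows, and independent Gaussian matrices $\Gamma_k\in\mathbb R^{m\times M}$ for $k<d$. With $L_0=R_d=\Gamma_d=1$, set
$$L_k=C_k(I_{n_k}\otimes L_{k-1}),\qquad R_{k-1}=C_k'(R_k\otimes I_{n_k}),\qquad S_k=(\Gamma_kR_k)\otimes L_{k-1}.$$

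**Algorithm 4.1: One sweep of TT-ALS using split sketches**

*Input:* $\mathcal A$, arbitrary cores of working rank $\ell$, and sizes $m,M\ge\ell$.

1. Orthogonalize the cores from right to left, and draw all $C_k$, $C'_k$ and $\Gamma_k$.
2. Compute $(R_k\otimes L_{k-1})\mathcal A_{(k)}^\top$ and $R_kW_k$ for all $k$.
3. For $k=1,\dots,d$, update $\mathcal G_k$ by (4.1) with $L=L_{k-1}$ and $R=\Gamma_kR_k$. If $k<d$, replace $\mathcal G_k^{\rm L}$ by its orthonormal QR factor and compute $L_kU_k$.

**Theorem 4.2.** *Let $n=\max_kn_k$. Algorithm 4.1 reads $\mathcal A$ once and costs $O\big(d\cdot\mathrm{nnz}(\mathcal A)+d\ell M(nM+m)\big)$ operations.*

*Proof.* Each $L_k$ and $R_k$ has one entry $\pm1$ per column. For a nonzero entry of $\mathcal A$, the positions and signs belonging to all its prefixes and suffixes are found by $O(d)$ table lookups. The recursion $L_kU_k=C_k(I\otimes L_{k-1}U_{k-1})\mathcal G_k^{\rm L}$ and its analogue for $R_kW_k$ cost $O(nM\ell^2)$ per core. Evaluating (4.1) then costs $O(\ell M(nM+m))$. ∎

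## 5. Accuracy of split sketches for TT-ALS

The classical range finder analysis [19] compares the error with the whole tail of the matrix. Applied at every core, it charges the same noise $d-1$ times. The following inequality charges only the noise that is actually discarded, and it holds however the current interface $W$ is placed.

For $m\ge\ell\ge r+4$, put
$$\gamma=\frac{m-\ell+r+2}{\ell-r-3},\qquad\text{so that}\qquad1+\gamma=\frac{m-1}{\ell-r-3}.$$

**Theorem 5.1 (Biased range finder).** *Let $m\ge\ell\ge r+4$, and let $\Omega$ be as in Lemma 2.2. Let $B\in\mathbb R^{p\times N}$, and let $D$ be the projector onto $(\operatorname{range}B\Omega)^\perp$. For every fixed $V$ with at most $r$ orthonormal columns,*
$$\mathbb E\|DBV\|^2\le\gamma\,\mathbb E\|DB(I-VV^\top)\|^2 .$$

*Proof.* If $\operatorname{rank}B\le\ell$, then $DB=0$ almost surely. Assume $\operatorname{rank}B>\ell$ and put $q=m-\ell$. Let $z\in\mathbb R^p$ be an independent Gaussian vector, and set $\zeta=Dz$ and $\xi=B^\top\zeta$. Then $\mathbb E\|\xi\|^2=\mathbb E\|DB\|^2$ and $\mathbb E\|V^\top\xi\|^2=\mathbb E\|DBV\|^2$. The claim is equivalent to
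$$\mathbb E\|V^\top\xi\|^2\le\frac{q+r+2}{m-1}\,\mathbb E\|\xi\|^2 .\tag{5.1}$$

*Step 1: the density of $\zeta$.* Let $G\in\mathbb R^{N\times\ell}$ be Gaussian, and let $D_G$ project onto $(\operatorname{range}BG)^\perp$. For $x\ne0$, let $G_x=(I-xx^\top/\|x\|^2)G$. Write $\operatorname{vol}(Y)=\det(Y^\top Y)^{1/2}$. For every measurable $\psi\ge0$,
$$\mathbb E\,\psi(D_Gz,G)=\mathbb E\Big[\|B^\top z\|^{-\ell}\operatorname{vol}(BG_{B^\top z})\,\psi(z,G_{B^\top z})\Big].\tag{5.2}$$

To see this, first let $\psi$ be continuous, with compact support in the open set where $B^\top z\ne0$ and $\operatorname{vol}(BG)>0$. Consider
$$\lim_{h\to0}\ (2\pi)^{\ell/2}h^{-\ell}\ \mathbb E\Big[\operatorname{vol}(BG)\,\psi(z,G)\,\mathbf 1\big[\|G^\top B^\top z\|_\infty\le h/2\big]\Big].$$
For fixed $G$, the vector $G^\top B^\top z$ has density $(2\pi)^{-\ell/2}/\operatorname{vol}(BG)$ at zero, and conditioning it to vanish replaces $z$ by $D_Gz$. This gives the left side of (5.2). For fixed $z$, its density at zero is $(2\pi)^{-\ell/2}\|B^\top z\|^{-\ell}$, and conditioning replaces $G$ by $G_{B^\top z}$. This gives the right side. Neither measure charges the complement of the open set, so (5.2) holds in general.

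By Lemma 2.2(b) and (5.2), the density of $\zeta$ with respect to the Gaussian law is proportional to
$$\|\xi\|^{-\ell}\ \mathbb E_G\big[\operatorname{vol}(BG_\xi)\,|\det W^\top G_\xi|^q\big],\qquad\xi=B^\top\zeta .\tag{5.3}$$

*Step 2: reduction to two linear forms.* Let $Z\in\mathbb R^{p\times\ell}$ and $\bar G\in\mathbb R^{N\times(\ell+1)}$ be independent Gaussian matrices. Define random vectors $a,b$ by the identities
$$a^\top x=\det\big([x,B^\top Z]^\top\bar G\big),\qquad b^\top x=\det\big([x,W]^\top\bar G\big)\qquad(x\in\mathbb R^N).$$

Fix $\xi\ne0$. Multiply $\bar G$ on the right by an orthogonal matrix, depending only on $\xi^\top\bar G$, that turns this row into $(\chi\|\xi\|,0,\dots,0)$. Here $\chi^2$ is chi-squared with $\ell+1$ degrees of freedom. The last $\ell$ columns are then distributed as $G_\xi$, independently of $\chi$. Expanding both determinants along the first row gives, jointly in distribution,
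$$|a^\top\xi|=\chi\|\xi\|\,|\det Z^\top BG_\xi|,\qquad|b^\top\xi|=\chi\|\xi\|\,|\det W^\top G_\xi| .$$
Also, $\mathbb E_Z|\det Z^\top Y|$ is a constant multiple of $\operatorname{vol}(Y)$. Therefore (5.3) is proportional to
$$\|\xi\|^{-(m+1)}\ \mathbb E_{a,b}\big[|a^\top\xi|\,|b^\top\xi|^q\big].$$

*Step 3: a scale mixture.* The factor $\|\xi\|^{-(m+1)}$ is a constant multiple of $\int_0^\infty t^{(m-1)/2}e^{-t\|\xi\|^2/2}\,dt$. So $\zeta$ is a marginal of a random quadruple $(\zeta,t,a,b)$ whose density is proportional to
$$t^{(m-1)/2}\exp\!\big(-\tfrac12\zeta^\top(I+tBB^\top)\zeta\big)\,|a^\top\xi|\,|b^\top\xi|^q .$$
The reference measure is $d\zeta\,dt$ times the law of $(a,b)$ from Step 2. We condition this quadruple in two ways.

Given $\zeta$, the variable $t\|\xi\|^2$ is chi-squared with $m+1$ degrees of freedom. Hence
$$\mathbb E[1/t]=\mathbb E\|\xi\|^2/(m-1).\tag{5.4}$$

Given $(t,a,b)$, put $y=(I+tBB^\top)^{1/2}\zeta$. Its density with respect to the Gaussian law is homogeneous of degree $q+1$. It depends only on the component of $y$ in a subspace of dimension $j\le2$. By polar coordinates, this component has mean squared norm $j+q+1\le q+3$. The orthogonal component is an independent standard Gaussian vector.

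Thus $\mathbb E\,yy^\top=\Sigma_0\oplus I$ with $\operatorname{tr}\Sigma_0\le q+3$. The positive part of $\mathbb E\,yy^\top-I$ therefore has trace at most $q+2$. It follows that $\mathbb E\|Py\|^2\le r+q+2$ for every projector $P$ of rank at most $r$.

Finally, $V^\top\xi=V^\top B^\top(I+tBB^\top)^{-1/2}y$. The matrix here has rank at most $r$ and spectral norm at most $t^{-1/2}$. So
$$\mathbb E\big[\|V^\top\xi\|^2\mid t,a,b\big]\le(r+q+2)/t .$$
Together with (5.4), this proves (5.1). ∎

We now describe a sweep in the sketched coordinates. Below, $U_k$ is the new left interface and $W_k$ is the old right interface. For $k<d$ we use the following objects.

- For a tensor $\mathcal Z$, put $\hat Z_k=(I\otimes L_{k-1})\mathcal Z^{\langle k\rangle}$.
- Let $\bar P_k$ and $P_k$ project onto the ranges of $I\otimes L_{k-1}U_{k-1}$ and $(I\otimes L_{k-1})U_k$. These ranges are nested, so $D_k=\bar P_k-P_k$ is a projector.
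- Let $V_k$ be an orthonormal basis of the row space of $\mathcal X_*^{\langle k\rangle}$. Let $\tilde V_k$ and $\tilde W_k$ be orthonormal bases of the ranges of $R_kV_k$ and $R_kW_k$.
- Put $B_k=\bar P_k\hat A_kR_k^\top$, $\ B_k^\perp=B_k(I-\tilde V_k\tilde V_k^\top)$ and $\Omega_k=((\Gamma_k\tilde W_k)^+\Gamma_k)^\top$.
- Put $x_k=\|D_kB_k\tilde V_k\|$ and $y_k=\|D_kB_k^\perp\|$.

If $R_kW_k$ has full column rank, (4.1) shows that $\operatorname{range}B_k\Omega_k\subseteq\operatorname{range}P_k$. Hence
$$D_kB_k\Omega_k=0.\tag{5.5}$$

**Lemma 5.2.** *Let $\epsilon,\delta\in(0,1)$ and $M\ge c_0d^3\ell^2/(\epsilon\delta)^2$. There are indicator variables $\iota_1\ge\dots\ge\iota_d$ with $\Pr[\iota_d=1]\ge1-\delta$, where $\iota_k$ is determined by the CountSketches and $\Gamma_1,\dots,\Gamma_{k-1}$, such that the following hold.*

(a) *We have $\sum_{k<d}\iota_ky_k^2\le(1+\epsilon)\mathrm{OPT}^2$.*

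(b) *If $\iota_d=1$, the output satisfies $\|\mathcal A-\mathcal X\|^2\le(1+\epsilon)\big(\mathrm{OPT}^2+\sum_{k<d}x_k^2\big)$.*

(c) *If $k<d$ and $\iota_k=1$, then $\|B_k^\perp\|^2\le2\,\mathrm{OPT}^2$, and $R_k$ preserves squared norms on $\operatorname{range}[V_k,W_k]$ within $1\pm\epsilon$.*

*Proof.* *The left sketches.* Define seminorms $|\mathcal Z|_k=\|L_k\mathcal Z^{\langle k\rangle}\|$. Thus $|\mathcal Z|_0=\|\mathcal Z\|$, $|\mathcal Z|_{k-1}=\|\hat Z_k\|$ and $|\mathcal Z|_k=\|C_k\hat Z_k\|$. Define the spaces
$$\mathbb X_k=\{\mathcal Z:\operatorname{range}\mathcal Z^{\langle k\rangle}\subseteq\operatorname{range}U_k\},$$
$$\mathbb Y_k=\{\mathcal Z:\operatorname{range}\mathcal Z^{\langle k\rangle}\subseteq\operatorname{range}[U_k,\mathcal X_*^{\langle k\rangle}]\}+\mathbb R\mathcal E .$$
Both decrease with $k$, and $\mathbb Y_k$ contains $\mathbb X_k$, $\mathcal A$ and $\mathcal E$. Let $\eta_k$ be the least number such that $|\mathcal Z|_k^2=(1\pm\eta_k)|\mathcal Z|_{k-1}^2$ on $\mathbb Y_k$.

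For $\mathcal Z\in\mathbb Y_k$, we can write $\hat Z_k=Q\Theta+\tau F$. Here $Q$ has at most $2\ell$ orthonormal columns, $Q^\top F=0$, and $\|F\|=1$ unless the last term is absent. The matrices $Q$ and $F$ do not depend on $\mathcal Z$. They are independent of $C_k$, because $U_k$ is computed without $C_k$. With $\Delta=C_k^\top C_k-I$, we have
$$\eta_k\le\|Q^\top\Delta Q\|+\|Q^\top\Delta F\|+|\operatorname{tr}F^\top\Delta F| .$$
Lemma 2.1 gives $\mathbb E\eta_k=O(\ell/\sqrt M)$.

*The right sketches.* Put $\Delta_k=R_k^\top R_k-I$. Let $\eta_k'$ be the least number such that $R_k$ preserves squared norms on $\operatorname{range}[V_k,W_k]$ within $1\pm\eta_k'$, and
$$\|\hat E_k\Delta_kV_k\|\le\eta'_k\|\hat E_k\|,\qquad|\operatorname{tr}P\hat E_k\Delta_k\hat E_k^\top|\le\eta_k'\|\hat E_k\|^2 .\tag{5.6}$$
The last inequality is required for all projectors $P$ that have rank at most $\ell$, or that equal $I_{n_k}\otimes P'$ with $\operatorname{rank}P'\le\ell$.

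In the first case, the trace is at most $\sqrt\ell\,\|\hat E_k\Delta_k\hat E_k^\top\|$ in absolute value. In the second case, the same bound holds with $\hat E_k$ and $\Delta_k$ replaced by $L_{k-1}\mathcal E^{\langle k-1\rangle}$ and $\Delta_k\otimes I_{n_k}$. Since $L_{k-1}$ is independent of $R_k$, Lemma 2.1 gives $\mathbb E\eta'_k=O(\ell\sqrt{d/M})$. Note that $\eta_k'$ depends only on the CountSketches. Set $\eta_d'=0$.

Let $\epsilon_0$ be a sufficiently small absolute multiple of $\epsilon$. Let $\iota_k$ indicate the event
$$\sum_{j<k}\eta_j+\sum_{j\le k}\eta_j'\le\epsilon_0 .$$
Markov's inequality gives $\Pr[\iota_d=1]\ge1-\delta$ for large $c_0$. If $\iota_k=1$, then $\|\hat E_k\|^2\le(1+O(\epsilon_0))\mathrm{OPT}^2$. The contribution of $\mathcal X_*$ to $B_k^\perp$ vanishes, so
$$B_k^\perp=\bar P_k\hat E_kR_k^\top(I-\tilde V_k\tilde V_k^\top).$$
With (5.6), this proves (c). It also gives
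$$y_k^2\le\|D_k\hat E_k\|^2+2\eta_k'\|\hat E_k\|^2 .\tag{5.7}$$

*Telescoping.* For $\mathcal Z\in\{\mathcal A,\mathcal E\}$, let $\rho_k(\mathcal Z)$ be the squared distance from $\mathcal Z$ to $\mathbb X_k$ in $|\cdot|_k$. The squared distance from $\mathcal Z$ to $\mathbb X_k$ in $|\cdot|_{k-1}$ is
$$\|(I-P_k)\hat Z_k\|^2=\rho_{k-1}(\mathcal Z)+\|D_k\hat Z_k\|^2 .$$
Therefore $\rho_0=0$ and
$$\rho_k(\mathcal Z)=(1\pm\eta_k)\big(\rho_{k-1}(\mathcal Z)+\|D_k\hat Z_k\|^2\big).\tag{5.8}$$
If $\iota_k=1$, this yields
$$(1-\epsilon_0)\sum_{j\le k}\|D_j\hat E_j\|^2\le\|(I-P_k)\hat E_k\|^2\le\|\hat E_k\|^2 .$$
Take the last $k<d$ with $\iota_k=1$, if there is one, and use (5.7). This proves (a).

Now let $\iota_d=1$. The last update minimizes $|\mathcal A-\mathcal X|_{d-1}$ over $\mathbb X_{d-1}$, and $\mathcal A-\mathcal X$ lies in every $\mathbb Y_k$. By (5.8),
$$\|\mathcal A-\mathcal X\|^2\le(1+O(\epsilon_0))\sum_{k<d}\|D_k\hat A_k\|^2 .$$
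Write $D_k\hat A_k=\Theta V_k^\top+D_k\hat E_k$, where $\|\Theta\|\le\|D_k\hat A_k\|+\|\hat E_k\|$. We have $\|D_k\hat A_kR_k^\top\|^2=x_k^2+y_k^2$. Expanding this square and using the definition of $\eta'_k$ gives
$$\big|x_k^2+y_k^2-\|D_k\hat A_k\|^2\big|\le O(\eta_k')\big(\|D_k\hat A_k\|^2+\mathrm{OPT}^2\big).$$
Summing over $k$ and using the bound obtained for (a) proves (b). ∎

**Theorem 5.3 (One sweep from an arbitrary start).** *Let $m\ge\ell\ge r+4$, $\epsilon,\delta\in(0,1)$ and $M\ge c_0d^3\ell^2/(\epsilon\delta)^2$. For every tensor $\mathcal A$ and every starting point, there is an event of probability at least $1-\delta$, with indicator $\iota$, such that the output of Algorithm 4.1 satisfies*
$$\mathbb E\big[\iota\,\|\mathcal A-\mathcal X\|^2\big]\le(1+\epsilon)^2\,\frac{m-1}{\ell-r-3}\,\mathrm{OPT}^2 .$$
*Moreover, $\|\mathcal A-\mathcal X\|^2\le(1+\epsilon)^2(1+\gamma/\delta)\mathrm{OPT}^2$ with probability at least $1-2\delta$.*

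*Proof.* Condition on all CountSketches and on $\Gamma_1,\dots,\Gamma_{k-1}$. This fixes $\iota_k$, $B_k$, $\tilde V_k$ and $\tilde W_k$. Suppose $\iota_k=1$.

If $\operatorname{rank}B_k\le\ell_k$, then $x_k=0$ almost surely, by Lemma 2.2(b) and (5.5). This is always the case when $\ell_k<\ell$. Otherwise $P_k$ is almost surely the projector onto $\operatorname{range}B_k\Omega_k$, and $D_kB_k=(I-P_k)B_k$. Theorem 5.1 then applies.

In both cases $\mathbb E[\iota_kx_k^2]\le\gamma\,\mathbb E[\iota_ky_k^2]$. By Lemma 5.2(a),
$$\mathbb E\sum_{k<d}\iota_kx_k^2\le\gamma(1+\epsilon)\mathrm{OPT}^2 .$$
Both claims follow from Lemma 5.2(b) with $\iota=\iota_d$, the second by Markov's inequality. ∎

For example, $\ell=2r+4$ and $m=2\ell$ give $1+\gamma<6$ for every order $d$.

**Remark 5.4 (Sharpness).** Let $B=\operatorname{diag}(I_\ell,\tau I_r)$. Let $W$ and $V$ span the first $\ell$ and the last $r$ coordinates. With $Y$ as in Lemma 2.2, the projector $D$ has the same range as $[-Y,\ \tau^{-1}I]^\top$. As $\tau\to\infty$, we get $\mathbb E\|DB(I-VV^\top)\|^2\to r$ and
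$$\mathbb E\|DBV\|^2\to\mathbb E\operatorname{tr}(YY^\top)^{-1}=r\,\frac{m-\ell+r}{\ell-r-1}.$$
For the last equality, write $YY^\top=ZK^{-1}Z^\top$ with $Z$ Gaussian. Given $Z$, its inverse is Wishart with $m-\ell+r$ degrees of freedom and scale $(ZZ^\top)^{-1}$ [20, Theorem 3.2.11].

So the constant $1+\gamma$ in Theorem 5.1 cannot be lowered below $(m-1)/(\ell-r-1)$. Taking $d=2$, $\mathcal A=B$ and $M\to\infty$ gives $\mathrm{OPT}^2=\ell$. Hence the factor in Theorem 5.3 cannot be lowered below $\frac r\ell\cdot\frac{m-1}{\ell-r-1}$.

## 6. Global convergence at the target rank

In this section $\ell=r$, so the ranks are never enlarged. Let $\sigma_*$ be the minimum, over $k<d$, of the $\ell_k$th singular value of $\mathcal X_*^{\langle k\rangle}$. Assume $\sigma_*>0$. We first need a curvature estimate, of the kind used in local convergence analyses such as [21].

**Lemma 6.1.** *Let $\mathrm{OPT}\le\sigma_*/8$. If $\mathcal X$ has TT-rank at most $r$ and $a=\|\mathcal X-\mathcal X_*\|\le\sigma_*/2$, then*
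$$a^2/2\le\|\mathcal A-\mathcal X\|^2-\mathrm{OPT}^2\le3a^2/2 .$$

*Proof.* Let $\mathsf P_k$ and $\mathsf Q_k$ be the projectors on tensors that project the $k$th unfolding onto the column space and the row space of $\mathcal X_*^{\langle k\rangle}$. Set $\mathsf P_0=\mathsf Q_d=I$. The projectors $\Pi_k=\mathsf P_{k-1}-\mathsf P_k$, for $k<d$, are mutually orthogonal.

The range of $\mathsf P_{k-1}\mathsf Q_k$ contains $\mathcal X_*$ and consists of tensors of TT-rank at most $r$. Optimality therefore gives $\mathsf P_{k-1}\mathsf Q_k\mathcal E=0$ for all $k$. It follows that $\mathcal E=\sum_{k<d}\Pi_k(I-\mathsf Q_k)\mathcal E$.

Write $\mathcal X^{\langle k\rangle}$ in $2\times2$ block form with respect to the column and row spaces of $\mathcal X_*^{\langle k\rangle}$. Then $\|X_{11}^{-1}\|_2\le2/\sigma_*$ and $\|X_{12}\|\le a$. The rank constraint forces $X_{22}=X_{21}X_{11}^{-1}X_{12}$. Hence
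$$\|\Pi_k(I-\mathsf Q_k)(\mathcal X-\mathcal X_*)\|\le(2a/\sigma_*)\,\|\Pi_k(\mathcal X-\mathcal X_*)\| .$$
Cauchy–Schwarz gives $|\langle\mathcal E,\mathcal X-\mathcal X_*\rangle|\le2a^2\,\mathrm{OPT}/\sigma_*\le a^2/4$. Now expand $\|\mathcal E-(\mathcal X-\mathcal X_*)\|^2$. ∎

**Theorem 6.2 (Global convergence).** *Let $\delta\in(0,1)$, and suppose that*
$$\mathrm{OPT}\le c_1\,\delta^{3/2}d^{-3/2}r^{-5/2}\,\sigma_* .$$
*From an arbitrary starting point, repeat Algorithm 4.1 with $\ell=r$. In sweep $t=1,2,\dots$, use the sizes*
$$m_t=\lceil c_28^tdr^2/\delta\rceil,\qquad M_t=\lceil c_264^td^3r^2/\delta^2\rceil .$$
*Then, with probability at least $1-\delta$, for all $t\ge2$,*
$$\|\mathcal X_t-\mathcal X_*\|\le28\cdot2^{-t}\,\mathrm{OPT}.$$

*Proof.* Put $\epsilon_t=4^{-t}$, $\delta_t=2^{-t}\delta/4$ and $a_t=\|\mathcal X_t-\mathcal X_*\|$. We take $c_2$ large and then $c_1$ small. Consider sweep $t$, given the earlier sweeps, and apply Lemma 5.2 with $\epsilon_t$ and $\delta_t$.

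*A bound for any sweep.* When $\iota_k=1$, both $\tilde V_k$ and $\tilde W_k$ have $\ell_k$ columns. Choose these bases so that $\Lambda_k=\tilde V_k^\top\tilde W_k$ is the diagonal matrix of principal cosines. Let $\Sigma_k$ be the diagonal matrix of principal sines. By Lemma 2.2(a),
$$\Omega_k=\tilde W_k+N_k,\qquad J_k:=\tilde V_k^\top\Omega_k=\Lambda_k+\Sigma_kY_k .$$
Given the Wishart matrix $K$ of that lemma, the square matrix $Y_k$ has independent $N(0,K^{-1})$ rows. Rows belonging to a zero sine are drawn separately. The matrix $J_k$ is almost surely invertible, since its determinant is a polynomial in $Y_k$ that is nonzero at $Y_k=I$.

We have $\mathbb E\operatorname{tr}K^{-1}\le r/(m_t-r-1)$. By Lemma 5.2(c) and Markov's inequality, the following hold with probability at least $1-3\delta_t$:
$$\iota_d=1,\qquad\sum_k\|B_k^\perp N_k\|^2\le\epsilon_t\mathrm{OPT}^2,\qquad\max_k\|Y_k\|\le\tfrac14 .$$

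Let $\kappa=\max_k\|J_k^{-1}\|_2$ and $\theta=\max_k\|\Sigma_k\|_2$. Equation (5.5) reads $D_kB_k\tilde V_kJ_k=-D_kB_k^\perp\Omega_k$. Therefore $x_k\le\kappa(\theta y_k+\|B_k^\perp N_k\|)$, and Lemma 5.2 gives
$$\|\mathcal A-\mathcal X_t\|^2\le(1+\epsilon_t)\big(1+\kappa^2(4\theta^2+2\epsilon_t)\big)\mathrm{OPT}^2 .\tag{6.1}$$

*The first sweep.* Here $\Lambda_k$ may vanish, and the sketching noise must make $J_k$ invertible. We use the row-distance argument of smoothed analysis [22].

The norm of column $i$ of $J_k^{-1}$ is the reciprocal of the distance from row $i$ of $J_k$ to the span of the other rows. Given $K$ and those rows, this distance is the absolute value of a normal variable with standard deviation at least $(\Sigma_k)_{ii}\|K\|_2^{-1/2}$. Since $\mathbb E\|K\|_2^{1/2}\le2\sqrt{m_1}$, each column of $J_k^{-1}\Sigma_k$ has norm above $\tau$ with probability at most $2\sqrt{m_1}/\tau$.

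Take $\tau=2dr\sqrt{m_1}/\delta_1$. Outside a further event of probability $\delta_1$, we have $\|J_k^{-1}\Sigma_k\|\le\sqrt r\,\tau$ for all $k$. From $\Lambda_k^2+\Sigma_k^2=I$ we get
$$J_k^{-1}=(I-J_k^{-1}\Sigma_kY_k)\Lambda_k+J_k^{-1}\Sigma_k^2 .$$
So $\kappa\le1+2\sqrt r\,\tau=O(d^{3/2}r^{5/2}\delta^{-3/2})$. By (6.1) and the assumption on $\mathrm{OPT}$, it follows that $a_1\le\sigma_*/4$.

*Later sweeps.* Suppose $a_{t-1}\le\sigma_*/4$. The rows of $\mathcal X_{t-1}^{\langle k\rangle}$ lie in the range of $W_k$. Hence the largest principal sine between $V_k$ and $W_k$ is at most $a_{t-1}/\sigma_*$. Lemma 5.2(c) gives $\theta\le2a_{t-1}/\sigma_*\le1/2$, and therefore $\kappa\le(\sqrt3/2-1/4)^{-1}\le2$. Now (6.1) yields
$$\|\mathcal A-\mathcal X_t\|^2\le\big(1+128a_{t-1}^2/\sigma_*^2+17\epsilon_t\big)\mathrm{OPT}^2 .$$

We may assume $\mathrm{OPT}\le\sigma_*/64$. Then $a_t\le7\,\mathrm{OPT}\le\sigma_*/4$, and Lemma 6.1 gives
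$$a_t^2\le a_{t-1}^2/16+34\cdot4^{-t}\,\mathrm{OPT}^2 .$$
Starting from $a_2\le7\,\mathrm{OPT}$, induction shows that $a_t^2\le784\cdot4^{-t}\mathrm{OPT}^2$. The total failure probability is at most $\sum_t4\delta_t=\delta$. ∎

**Corollary 6.3.** *Under the assumption of Theorem 6.2, let $\epsilon\in(0,1/2)$. With probability at least $1-\delta$, $O(\log(1/\epsilon))$ sweeps from any start give a tensor of TT-rank at most $r$ with $\|\mathcal A-\mathcal X\|^2\le(1+\epsilon)\mathrm{OPT}^2$. The total cost is*
$$O\big(d\cdot\mathrm{nnz}(\mathcal A)\log(1/\epsilon)\big)+n\cdot\mathrm{poly}(d,r,1/\epsilon,1/\delta).$$

*Proof.* Combine Theorem 6.2, Lemma 6.1 and Theorem 4.2. ∎

## 7. Conclusion

In this paper, we showed that accurate subproblems do not make sketched TT-ALS efficient. Independent Gaussian sketches, row sampling and finite-precision TensorSketch need exponential work on tensors that exact ALS recovers in one sweep. A split sketch restores exact recovery. Its noise also makes the result quasi-optimal from every starting point, which exact ALS is not.

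Several questions remain open. Theorem 3.4 does not cover TensorSketch in exact arithmetic or with hash functions reused within a sweep, and Remark 3.6 treats those cases only for subexponential sizes, $\sigma>0$ and a zero start. Theorem 6.2 needs a noise level that decreases polynomially in $d$, and we have not optimized this level or the intermediate size $M$. Our results are theoretical, and the practical choice of the two sketch sizes needs a numerical study.
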